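# Counting Subgroups in the Multi-threshold Change Plane Model: The Minimal Subgroup Size in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-threshold change plane model, an unknown number of parallel planes divide the population into subgroups. We determine how large the subgroups must be for their number to be estimable when the dimension $d$ of the grouping variables grows with the sample size $n$. The direction of the planes can be found only to within order $d/n$, so the uncertain layer around each plane holds about $d$ subjects. Much smaller subgroups can nevertheless be counted. With at most $S\ge2$ thresholds, the necessary and sufficient subgroup size is of order
$$d^{\,1-1/(4S-4)},$$
with no logarithmic factor. This holds for $(\log n)^{2S+2}\le d\le n^{2/3}$ when the covariate density is an unknown member of a nonparametric log-concave class, and up to $d=n/\log n$ when the density is known. We also find the minimax rate for the thresholds. For ordered subgroup means and errors independent of the covariates, the minimal size falls to $\sqrt d$.

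## 1 Introduction

A subgroup analysis has to decide how many subgroups there are. When patients are graded by a score learned from many covariates, this decision rests on an imperfect score, and narrow subgroups are the first to be lost. We ask how large a subgroup must be before the data can reveal it.

Most change plane theory concerns a single plane. Seo and Linton (2007) studied smoothed least squares, Fan, Song and Lu (2017) tested for the existence of a subgroup, and Kang et al. (2022) derived the limit law of unsmoothed least squares. Ohnishi and Li (2026) gave a Bayesian treatment. In growing dimension, Mukherjee, Banerjee and Ritov (2022) showed that one plane can be estimated at rate $d/n$, up to a logarithm.

Li, Li and Jin (2018) introduced the model with an unknown number of parallel planes. Given a consistent direction, they estimated this number consistently for fixed dimension and fixed spacing between thresholds, and they left high dimension for future work. Yan and Chen (2024) selected the number of regimes formed by two planes, also in fixed dimension. If the score is known, segments with order $\log n$ observations suffice (Wang, Yu and Rinaldo, 2020). We know of no corresponding sharp condition for an unknown score of growing dimension.

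Two other lines of work are close to ours. Sawaya, Uematsu and Imaizumi (2024) treat an estimated index as a measurement with error. They recover a smooth link at a logarithmic rate, for normal covariates with $d$ proportional to $n$. In super-resolution with a known blur, the separations needed to count and to locate $S$ point sources are the noise level raised to the powers $1/(2S-2)$ and $1/(2S-1)$ (Liu and Zhang, 2019; Batenkov, Goldman and Yomdin, 2021). Related exponents govern finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). We borrow moment matching and the rule of choosing the sparsest admissible fit from this literature. Here, however, the blur is produced by the statistician's own estimate. Its law is unknown, and it is not evident that a better method could not avoid it.

Our contribution has three parts. First, we obtain matching upper and lower bounds for the number and the locations of the thresholds. Second, we construct a direction estimator whose error has length of order $d/n$ but whose projection on any fixed direction has order $\sqrt d/n$, when $d\le n^{2/3}$. It uses neither knowledge nor symmetry of the covariate density, and products of independent copies of it remove the blur. Third, we prove an inequality for the Fisher information of an exchangeable sample, which shows that no method does better. The lower bound holds separately for every sufficiently smooth covariate distribution.

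Section 2 explains the simplest case. Section 3 gives the procedure and the theorems, and Section 4 discusses their limits. Complete proofs follow in the Supplementary Materials.

We write $\|\cdot\|$ for the Euclidean or operator norm, $x^{(1)}$ for the first coordinate of $x$, and $\partial_u=u^{\mathrm T}\nabla$. The triangular kernel is $\chi(x)=(1-|x|)_+$. Positive constants $c,C$ may change from line to line. They depend only on the constants in the conditions and on the error probability $\alpha$.

## 2 One threshold or two

This section is motivation only. Suppose that $E(Y\mid Z)$ is a step function of $\theta^{\mathrm T}Z$ with jumps $\delta_1,\delta_2$ at points $a_1,a_2$ that are $\Delta$ apart. Let $v$ estimate $\theta$ with error of order $h\asymp d/n$. A regression on $v^{\mathrm T}Z$ shows the jumps smeared by the unknown law of $(v-\theta)^{\mathrm T}Z$. If $\Delta\ll h$, two jumps look like one jump seen through a slightly worse direction.

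Suppose now that $v_1$ and $v_2$ are independent and unbiased for $\theta$. Then $(v_1^{\mathrm T}z)(v_2^{\mathrm T}z)$ is unbiased for $(\theta^{\mathrm T}z)^2$. This is the repeated measurement device of polynomial errors-in-variables regression (Hausman et al., 1991). Within a window of width $h$ centered at $bh$, it lets us estimate
$$M_l=\sum_{j=1}^2\delta_j\omega_j(a_j/h-b)^l,\qquad l=0,1,2,$$
where the weights $\omega_j>0$ are unknown but do not depend on $l$. The window holds about $d$ subjects, so the errors have order $d^{-1/2}$. Since
$$M_0M_2-M_1^2=\delta_1\delta_2\omega_1\omega_2(\Delta/h)^2,$$
the middle subgroup should become visible when $n\Delta$ exceeds $d^{3/4}$. The main work is to construct nearly unbiased directions and to prove that this size is necessary.

## 3 Multi-threshold change planes

### 3.1 Model and estimation

We observe $n$ independent copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^d$ with
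$$Y=X^{\mathrm T}g(\theta^{\mathrm T}Z)+\epsilon,\qquad g(x)=\beta+\sum_{j=1}^s\delta_j\mathbf 1(x>a_j),\tag{1}$$
where $E(\epsilon\mid X,Z)=0$, $\|\theta\|=1$ and $a_1<\dots<a_s$. All parameters, including $s$, are unknown. We assume that $E(XX^{\mathrm T}\mid Z)$ is known and invertible, as when $X=1$ or when $X$ codes randomized treatment arms. Then
$$U=\{E(XX^{\mathrm T}\mid Z)\}^{-1}XY\quad\text{satisfies}\quad E(U\mid Z)=g(\theta^{\mathrm T}Z).$$

Let $S\ge2$ be a fixed upper bound on $s$. Divide the sample into $2S+1$ folds of equal size.

**The Direction Stage.** This stage is run separately on each of the first $2S$ folds. Its shrinking bandwidth follows the idea of Hristache, Juditsky and Spokoiny (2001). Take small constants $\tau,\gamma$ and large integers $r,M_0$, and put
$$w_t=2^{-t}\gamma^2,\qquad N_t=\lceil M_0d\,2^{(J-t)/2}/w_t\rceil,\qquad t=0,\dots,J.$$
Here $J$ is the largest integer for which $(2r+1)\sum_tN_t$ is at most half the size of a fold. The sum is geometric, so the final bandwidth $h=w_J$ has order $d/n$. In round $t$, the symbols $\mathbb P$ and $\mathbb P'$ denote averages over disjoint, previously unused batches of $N_t$ observations.

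- *Step 0.* On the other half of the fold, regress $U^{(1)}$ on $\tilde g(v^{\mathrm T}Z)$ by least squares. Minimize over unit vectors $v$ and scalar step functions $\tilde g$ with at most $S$ jumps, all in $[-A,A]$, with intercept and jumps bounded by $B$ and total jump at least $\kappa$. The constants $A,B,\kappa$ are those of Section 3.2. Keep $v$.
- *Step 1.* For integers $|b|\le A/w_t+1$, compute
$$\hat\lambda_b=-w_t^{-1}\mathbb P\{U^{(1)}\chi'(v^{\mathrm T}Z/w_t-b)\}.$$
Fix a maximizer $b$, and call the maximum $\hat\lambda$.
- *Step 2.* With $K=\chi(v^{\mathrm T}Z/w_t-b)$, compute
$$m=w_t^{-1}\{\mathbb PK\cdot\mathbb P'(U^{(1)}KZ)-\mathbb P(U^{(1)}K)\cdot\mathbb P'(KZ)\}.$$
Replace $v$ by $v+\tau m/\hat\lambda$, normalized to unit length. Carry out this step $r$ times, skipping any update that is undefined.
- *Step 3.* Run Steps 1 and 2 for $t=0,\dots,J$ and return $v$.

**The Counting Stage.** Let $v_0,\dots,v_{2S-1}$ be the resulting directions. For integers $|b|\le A/h+1$ and $0\le l\le2S-1$, define
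$$T_i(z)=v_i^{\mathrm T}z/h-b,\qquad K_{lb}=\chi(T_0)\prod_{i=1}^lT_i,\qquad \hat M_{lb}=-\mathbb P\{U\,\partial_{v_0}K_{lb}(Z)\},\tag{2}$$
where $\mathbb P$ now averages over the last fold.

For a finite set $\mathbf a'\subset\mathbb R$, let $\Gamma_b(\mathbf a')=1$ if some point of $\mathbf a'$ lies within $2h$ of $bh$, and $\Gamma_b(\mathbf a')=\sqrt{\log n}$ otherwise. Put
$$\sigma_n=d^{-1/2}+d/n,$$
and take a large constant $L$. Call $\mathbf a'$ *admissible* if for every $b$ there are vectors $c_{jb}\in\mathbb R^p$ with
$$\max_{l\le2S-1}\Big\|\hat M_{lb}-\sum_jc_{jb}(a_j'/h-b)^l\Big\|\le L\sigma_n\Gamma_b(\mathbf a').\tag{3}$$
The estimator $\hat{\mathbf a}=\{\hat a_1<\dots<\hat a_{\hat s}\}$ is an admissible set with the fewest points. If none has at most $S$ points, we return the empty set.

### 3.2 Asymptotic properties

Fix $p$, $S\ge2$, $A>0$, $B\ge9$ and $0<\kappa\le4^{-S}$. All other quantities may change with $n$.

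**Condition 1.** $Z$ has density $e^{-V}$, where $V\in C^2$ and $B^{-1}I\preceq\nabla^2V\preceq BI$. Also $\|EZ\|\le B$.

**Condition 2.** $E(e^{\|U\|}\mid Z)\le B$.

**Condition 3.** $s\le S$, $|a_j|\le A$, $a_{j+1}-a_j\ge\Delta$, $\|\beta\|\le B$, $\kappa\le\|\delta_j\|\le B$ and $\sum_j\delta_j^{(1)}\ge\kappa$.

**Condition 4.** $(\log n)^{2S+2}\le d\le n/\log n$.

For lower bounds we use the following condition on $Z$ in place of Condition 1.

**Condition 5.** For a constant $B_1$ and all $\xi$, $|E\exp(\mathrm i\xi^{\mathrm T}Z)|\le B_1(1+\|\xi\|)^{-4S}$.

**Remark 1.** Condition 1 allows skewed and dependent covariates, and the procedure uses neither $V$ nor $\Delta$. Under this condition a subgroup of width $\Delta$ has expected size of order $n\Delta$. The last part of Condition 3 says that the two extreme subgroups differ in one designated coefficient, and it fixes the sign of $\theta$. Individual jumps may have either sign. Condition 5 holds whenever $Z$ has an independent additive $N(0,cI)$ component. Centered normal laws with well-conditioned covariance satisfy both Conditions 1 and 5.

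**Theorem 1.** *Let $\alpha\in(0,1)$. The tuning constants can be chosen so that, uniformly under Conditions 1–4 and for all large $n$, the following hold with probability at least $1-\alpha$.*

*(a) We have $\hat s\le s$. If $n\Delta\ge Cd\,\sigma_n^{1/(2S-2)}$, then $\hat s=s$.*

*(b) If $n\Delta\ge Cd\,\sigma_n^{1/(2S-1)}$, then*
$$\max_j|\hat a_j-a_j|\le C\,\frac dn\,\sigma_n\max\Big\{1,\frac d{n\Delta}\Big\}^{2S-2}.$$

*If $V$ is known, a modified estimator satisfies (a) with $d^{-1/2}$ in place of $\sigma_n$.*

The matching lower bounds already hold for a binary outcome with increasing subgroup means.

**Theorem 2.** *Assume Condition 4, and fix any known law of $Z$ satisfying Condition 5. Let $X=1$ and $Y\in\{-1,1\}$. Take suprema over $\theta$ and over increasing $g$ satisfying Condition 3. For all large $n$ and all estimators, the following hold.*

*(a) If $n\Delta\le c\,d^{1-1/(4S-4)}$, then $\sup P(\hat s\ne s)\ge1/3$.*

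*(b) If $n\Delta\ge d^{1-1/(4S-2)}$, then*
$$\sup P\Big(|\hat a_1-a_1|\ge c\,\frac{\sqrt d}n\max\Big\{1,\frac d{n\Delta}\Big\}^{2S-2}\Big)\ge\frac13.$$

For $d\le n^{2/3}$ we have $\sigma_n\le2d^{-1/2}$, which gives our main conclusion.

**Corollary 1.** *Under Conditions 1–4 with $d\le n^{2/3}$ and $V$ unknown, subgroups of size*
$$n\Delta\asymp d^{\,1-1/(4S-4)}$$
*are sufficient for estimating $s$, and are necessary already for $p=1$. When $n\Delta\ge Cd^{1-1/(4S-2)}$, the rate in Theorem 2(b) is minimax for the thresholds. If $V$ is known, the first statement holds for all $d$ in Condition 4.*

Thus the minimal size is $d^{3/4}$ for at most three subgroups, $d^{7/8}$ for at most four, and $d^{11/12}$ for at most five. Well-separated thresholds are estimable at rate $\sqrt d/n$.

**Remark 2.** A subgroup of the minimal size can be counted although its members cannot be found. Take $\theta$ uniform on the sphere in the setting of Theorem 2. Suppose that a fitted rule assigns a new subject to a subgroup of width $\Delta\ge1/n$ with probability $O(\Delta)$. By Lemma 6 below, with $k=1$, and the Cauchy–Schwarz inequality, the probability that the subject is assigned and is a member is at most $C\Delta(n\Delta/d)^{1/2}$. This is $o(\Delta)$ whenever $n\Delta=o(d)$.

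With a binary outcome, the response distribution in a middle subgroup can be a mixture of those of its neighbors. Errors that are independent of $Z$, as in Condition 1 of Li, Li and Jin (2018), rule this out and change the answer.

**Theorem 3.** *Let $X=1$, let every $\delta_j$ be positive, and let $\epsilon$ be independent of $Z$ with unknown law. Assume Conditions 1–4, with $d\le n^{2/3}$ and $n$ large. If $n\Delta\ge C\sqrt d$, some estimator recovers $s$ with probability at least $1-\alpha$. If $n\Delta\le c\sqrt d$, every estimator fails with worst-case probability at least $1/3$, even for $N(0,1)$ errors and any known law of $Z$ satisfying Condition 5.*

## 4 Discussion

An unknown direction raises the size needed to count a subgroup from logarithmic in $n$ to a power of $d$. That power is below one for every fixed $S$, so the number of subgroups can be determined at scales where subjects cannot be classified.

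Some questions remain. For unknown $V$ and $d\gg n^{2/3}$, our upper bound is still $o(d)$ but does not match the lower bound. Step 0 is not known to run in polynomial time. It can be replaced by any estimate within a small fixed distance of $\theta$, after which the direction stage costs $O(nd)$ operations. We have not treated sparse $\theta$, discrete grouping variables, or growing $S$ and $p$. The results concern rates, and we have not studied the tuning constants numerically.

## Supplementary Materials

Write $W=\theta^{\mathrm T}Z$, and let $f$ be its density. The symbols $E_j$ and $\mathrm{Cov}_j$ refer to a new $Z$ conditioned on $W=a_j$, with all estimates held fixed. Throughout, $n$ is large.

### S.1 Preliminaries

**Lemma 1.** *Under Condition 1, the following hold uniformly over unit vectors $u,y$.*

*(a) Given $u^{\mathrm T}Z=a$, the law of $Z$ satisfies the Poincaré inequality $\mathrm{Var}\,F\le B\,E\|\nabla F\|^2$. Its covariance has eigenvalues in $[1/B,B]$ on $u^\perp$.*

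*(b) The densities of one- and two-dimensional orthogonal projections of $Z$ are bounded. On each fixed bounded set they are Lipschitz and bounded away from zero.*

*(c) The variables $y^{\mathrm T}Z$ and $\partial_yV(Z)$ have sub-Gaussian norm at most $C$, both unconditionally and given $u^{\mathrm T}Z=a$ for $|a|\le A+2$.*

*Proof.* A density whose negative logarithm has Hessian at least $B^{-1}I$ satisfies the stated Poincaré inequality, and its marginals have the same lower Hessian bound (Brascamp and Lieb, 1976). It also satisfies $P(|F-EF|>t)\le2e^{-t^2/(2B)}$ for 1-Lipschitz $F$ (Bakry, Gentil and Ledoux, 2014, Chapter 5). These facts apply to $Z$ and to its conditional laws on hyperplanes.

For $y\perp u$, integration by parts on the hyperplane gives
$$E\,\partial_yV=0,\qquad \mathrm{Cov}(y^{\mathrm T}Z,\partial_yV)=1,\qquad E(\partial_yV)^2=E\,\partial_y^2V\le B.$$
Cauchy–Schwarz completes (a).

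Let $e^{-\varphi}$ be a marginal density as in (b). Then $\nabla\varphi$ is the conditional mean of the projected gradient of $V$, and $\nabla^2\varphi$ is a conditional mean Hessian minus a covariance matrix. Hence $B^{-1}I\preceq\nabla^2\varphi\preceq BI$. If $x_0$ is the mode, $E\{(x-x_0)^{\mathrm T}\nabla\varphi(x)\}\le2$ gives $E\|x-x_0\|^2\le2B$. So $x_0$ is bounded, and (b) follows.

For (c), both functions are Lipschitz, so it suffices to bound their means. The unconditional means are bounded, and the conditional mean of $\nabla V$ is $\varphi'(a)u$. For $y\perp u$, the derivative of $E(y^{\mathrm T}Z\mid u^{\mathrm T}Z=a)$ in $a$ is minus the conditional covariance of $y^{\mathrm T}Z$ and $\partial_uV$, which is bounded by (a). Together with $\|EZ\|\le B$, this bounds the conditional mean. ∎

For locally Lipschitz $K$ such that $K$ and $\nabla K$ grow at most polynomially, integration by parts gives
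$$E[U\{K\partial_uV-\partial_uK\}]=(u^{\mathrm T}\theta)\sum_j\delta_jf(a_j)E_jK.\tag{4}$$

**Lemma 2.** *Let $v=\theta+e$ be a unit vector with $\|e\|\le w\le1/4$, and suppose $|a_j-bw|\le w$. Let $|\tilde g|\le C$, and let $\Lambda(z)$ be $1$ or $y^{\mathrm T}z$ with $\|y\|=1$. Put $H(t)=\int\tilde g(wx)\chi(x-b+t)\,dx$. Then*
$$w^{-1}E\{\tilde g(W)\chi(v^{\mathrm T}Z/w-b)\Lambda(Z)\}=f(a_j)E_j\{H(e^{\mathrm T}Z/w)\Lambda(Z)\}+O(w).$$

*Proof.* Let $u=(\theta+v)/(1+\theta^{\mathrm T}v)$, so that $u^{\mathrm T}\theta=1$ and $u^{\mathrm T}e=0$. Write $z=z_0+tu$ with $\theta^{\mathrm T}z_0=a_j$. The Jacobian is one, $\theta^{\mathrm T}z=a_j+t$, and $v^{\mathrm T}z=a_j+t+e^{\mathrm T}z_0$.

Replacing $(\Lambda e^{-V})(z_0+tu)$ by its value at $t=0$ gives the main term. The kernel vanishes unless $|t|\le2w+|e^{\mathrm T}z_0|$. By the fundamental theorem of calculus, the error is therefore at most
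$$C\,E\big[|\partial_u\Lambda-\Lambda\partial_uV|\,\mathbf 1\{|W-a_j|\le2w+|e^{\mathrm T}Z|\}\big].$$
Given $W=a$ with $|a-a_j|\le1$, Cauchy–Schwarz and Lemma 1(c) bound the conditional expectation by $C\exp\{-c(|a-a_j|/w-2)_+^2\}$. This integrates to $O(w)$. The remaining part is at most $CP(|e^{\mathrm T}Z|\ge1/2)^{1/2}\le Cw$. ∎

### S.2 The direction stage

For a random vector $e$, define $\|e\|_*=\sup_{\|y\|=1}\{E(y^{\mathrm T}e)^2\}^{1/2}$. By Cauchy–Schwarz, every scalar variable $\zeta$ satisfies
$$\|E(\zeta e)\|\le(E\zeta^2)^{1/2}\|e\|_*.\tag{5}$$

**Lemma 3.** *For each $\alpha$, the constants can be chosen, with $\gamma$ arbitrarily small, so that the following holds. There is an event $G$ determined by the fold, with $P(G)\ge1-\alpha$, such that the returned direction satisfies*
$$\|v-\theta\|\le\gamma h\ \text{ on }G,\qquad\|(v-\theta)\mathbf 1_G\|_*\le Ch\sigma_n.$$

*Proof.* In parts (ii)–(iv), the constants $c,C$ do not depend on $\gamma,r,M_0$.

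*(i) The initial value.* We use the maximal inequality for halfspaces: over $N$ observations, the expected supremum of $|(\mathbb P-E)\{\xi\mathbf 1(v^{\mathrm T}Z>a)\}|$ over $v,a$ is at most $C(d\,E\xi^2/N)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Both $\tilde g$ and $\tilde g^2$ are bounded combinations of a constant and at most $S$ such indicators. Hence the fit in Step 0 has squared $L^2$ error $O_p(\sqrt{d/n})=o_p(1)$.

Suppose $\|v-\theta\|\ge\gamma^3$, and let $u=(\theta-v)/\|\theta-v\|$. In a plane containing $\theta$ and $v$, consider the unit discs centered at $\pm2(A+2)\gamma^{-3}u$. On one disc $\theta^{\mathrm T}z>A$ and $v^{\mathrm T}z<-A$. On the other the roles are reversed. The values of $g^{(1)}(\theta^{\mathrm T}z)-\tilde g(v^{\mathrm T}z)$ on the two discs thus differ by at least $2\kappa$. By Lemma 1(b), the $L^2$ error is then bounded away from zero. So $\|v-\theta\|\le\gamma^3=\gamma w_0$ with probability tending to one, and in that case we call Step 0 successful.

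*(ii) The window.* Consider a round with $w=w_t\le\gamma^2$. Condition on the past, and suppose that $e=v-\theta$ satisfies $\|e\|\le\gamma w$. By (4) and Lemma 1,
$$E\hat\lambda_b=\lambda_b+O(\gamma),\qquad\lambda_b=\sum_i\delta_i^{(1)}f(a_i)\chi(a_i/w-b).\tag{6}$$
The summands of $\hat\lambda_b$ have $q$th absolute moment at most $Cq!\,w^{1-q}$. By Bernstein's inequality, $\max_b|\hat\lambda_b-E\hat\lambda_b|\le\gamma$ outside an event of probability $Cn\exp(-c\gamma^2d)$. Call Step 1 successful when this bound holds.

Since $\sum_b\chi(x-b)=1$, the numbers $\sum_i\delta_i^{(1)}\chi(a_i/w-b)$ add up over $b$ to at least $\kappa$. At most $2S$ of them are nonzero. Lemma 1(b) therefore gives $\max_b\lambda_b\ge c$. For small $\gamma$, success implies that $\hat\lambda$ and the selected $\lambda_b$ are both at least $c/2$. In particular $|a_j-bw|\le w$ for some $j$. Call the smallest such $j$ the index of the round.

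*(iii) One update.* Let $j$ be the index, and continue to suppose $\|e\|\le\gamma w$. Apply Lemma 2 with $\tilde g=g^{(1)}$ and with $\tilde g=1$. This gives
$$Em=wf(a_j)^2\,\mathrm{Cov}_j\{H(e^{\mathrm T}Z/w),Z\}+O(w^2),$$
where the remainder is bounded in norm and $H'(x)=-\sum_i\delta_i^{(1)}\chi(a_i/w-b+x)$.

Put $R(x)=x+f(a_j)H(x)/\hat\lambda$. We have $f(a_j)H'(0)=-\hat\lambda+O(\gamma)$, and $H'$ is Lipschitz. Hence $|R'(x)|\le C(\gamma+|x|)$, and
$$E_jR'(e^{\mathrm T}Z/w)^2\le C\gamma^2.\tag{7}$$

For a unit vector $y$, each of the four averages in $y^{\mathrm T}m$ has mean $O(w)$ and variance $O(w/N_t)$. Independence of the two batches gives
$$\mathrm{Var}(y^{\mathrm T}m)\le Cw/N_t\le Cw^2\,2^{-(J-t)/2}/(M_0d).\tag{8}$$
Call the update successful if $\|m-Em\|\le\gamma^2w$. By Markov's inequality, it fails with probability at most $C2^{-(J-t)/2}/(M_0\gamma^4)$.

Let $P_\theta=I-\theta\theta^{\mathrm T}$. Normalizing $\theta+x$ gives $\theta+P_\theta x+O(\|x\|^2)$. After a successful update, the new error is therefore
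$$e_+=\Pi_je+\mathcal N+\tau P_\theta(m-Em)/\hat\lambda+O(w^2),\tag{9}$$
where
$$\Pi_j=P_\theta-\tau f(a_j)\mathrm{Cov}_j(Z),\qquad\mathcal N=\tau f(a_j)\,w\,\mathrm{Cov}_j\{R(e^{\mathrm T}Z/w),Z\}.$$
By Lemma 1, we can fix $\tau$ so that $\|\Pi_j\|\le1-2c_1$ for a constant $c_1>0$.

*(iv) The length of the error.* The Poincaré inequality and (7) give $\|\mathcal N\|\le C\gamma\|e\|$. For small $\gamma$, (9) yields
$$\|e_+\|\le(1-c_1)\|e\|+C\gamma^2w,\qquad C\gamma\le c_1/4.$$
Choose $r$ with $S(1-c_1)^r\le1/8$. Then $\|e\|\le\gamma w$ persists through the round, and the round ends with $\|e\|\le\gamma w/2=\gamma w_{t+1}$.

Let $G$ be the event that every step succeeds. The failure probabilities sum to at most $o(1)+Cr/(M_0\gamma^4)$, which is below $\alpha$ for large $M_0$. This proves the first assertion.

*(v) Projections of the error.* We now average over the past. Fix an update and a value of $j$. Let $\mathcal E$ be the event that all earlier steps succeeded and the current round has index $j$. For a function $\zeta$ of the past with $E\zeta^2=1$, define the nonrandom function
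$$F(z)=w\,E\{\zeta\mathbf 1_{\mathcal E}R(e^{\mathrm T}z/w)\}.$$
Its gradient is $E\{\zeta\mathbf 1_{\mathcal E}R'(e^{\mathrm T}z/w)\,e\}$. By (5), Fubini's theorem and (7),
$$E_j\|\nabla F(Z)\|^2\le\|e\mathbf 1_{\mathcal E}\|_*^2\,E\{\zeta^2\mathbf 1_{\mathcal E}E_jR'(e^{\mathrm T}Z/w)^2\}\le C\gamma^2\|e\mathbf 1_{\mathcal E}\|_*^2.$$
For a unit vector $y$, the Poincaré inequality now gives
$$E(\zeta\mathbf 1_{\mathcal E}\,y^{\mathrm T}\mathcal N)=\tau f(a_j)\mathrm{Cov}_j\{F(Z),y^{\mathrm T}Z\}\le C\gamma\|e\mathbf 1_{\mathcal E}\|_*,$$
with $C$ independent of $\gamma$. Taking the supremum over $\zeta$ and $y$ shows that $\|\mathcal N\mathbf 1_{\mathcal E}\|_*\le C\gamma\|e\mathbf 1_{\mathcal E}\|_*$.

Let $\mathcal E_+\subset\mathcal E$ also require success of this update. Because $\Pi_j$ is nonrandom, (8) and (9) imply, for small $\gamma$,
$$\|e_+\mathbf 1_{\mathcal E_+}\|_*\le(1-c_1)\|e\mathbf 1_{\mathcal E}\|_*+Cw(d^{-1/2}+w).$$
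Let $\phi_t$ be the $\|\cdot\|_*$ norm of the error at the start of round $t$, restricted to success so far. Iterating $r$ times and summing over the at most $S$ indices gives
$$\phi_{t+1}\le\phi_t/8+Cw_t(d^{-1/2}+w_t).$$
The quantity $w_t(d^{-1/2}+w_t)$ falls by a factor of at most four in each round, and $w_0$ is a constant. By induction, $\phi_t\le Cw_t(d^{-1/2}+w_t)$. Take $t=J+1$. ∎

### S.3 Proof of Theorem 1

Put $x_j=a_j/h$ and $\mathbf a=\{a_1,\dots,a_s\}$.

**Lemma 4.** *For large $L$, with probability at least $1-\alpha$, the set $\mathbf a$ satisfies (3) with $c_{jb}=\delta_j\omega_{jb}$, where $\omega_{jb}\ge c$ whenever $|x_j-b|\le3/4$.*

*Proof.* Work on the intersection of the events $G$ of Lemma 3 for the $2S$ folds, each taken at level $\alpha/(4S)$. Write $e_i=v_i-\theta$ and set
$$\omega_{jb}=(v_0^{\mathrm T}\theta)f(a_j)E_j\chi(T_0).$$
On $W=a_j$ we have $T_i=x_j-b+e_i^{\mathrm T}Z/h$. So $E_j\chi(T_0)\ge\chi(x_j-b)-C\gamma$, which gives the lower bound on $\omega_{jb}$. There are three errors to control.

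*The unknown density.* On $|T_0|\le1$ we have $|T_i|\le1+|(v_i-v_0)^{\mathrm T}Z|/h$. Conditioning on $v_0^{\mathrm T}Z$ and using Lemma 1 gives $E|K_{lb}\partial_{v_0}V|\le Ch$. By (4), the mean of $\hat M_{lb}$ given the directions is
$$(v_0^{\mathrm T}\theta)\sum_j\delta_jf(a_j)E_jK_{lb}+O(h).\tag{10}$$

*The directions.* Telescoping the product in $K_{lb}$ gives
$$E_jK_{lb}-(x_j-b)^lE_j\chi(T_0)=h^{-1}\sum_{i=1}^le_i^{\mathrm T}y_{ijlb},$$
where
$$y_{ijlb}=(x_j-b)^{l-i}E_j\{\chi(T_0)T_1\cdots T_{i-1}Z\}.$$
This vector depends only on $v_0,\dots,v_{i-1}$, so it is independent of the fold that produces $e_i$. Moreover, $\chi(T_0)\ne0$ forces $|e_0^{\mathrm T}Z|/h\ge|x_j-b|-1$. Hölder's inequality and Lemma 1(c) thus give $\|y_{ijlb}\|\le C\exp\{-c(x_j-b)^2\}$.

By Lemma 3, the sum of $|e_i^{\mathrm T}y_{ijlb}|/h$ over all $i,j,l,b$ has expectation at most $C\sigma_n$ on our event. Markov's inequality bounds this error by $C\sigma_n$ in all windows at once, outside an event of probability $\alpha/4$.

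*The last fold.* Given the directions, a summand of $\hat M_{lb}$ has second moment at most $C/h$. The average therefore has variance at most $C/(nh)\le C/d$. Chebyshev's inequality handles the at most $5S$ windows with $\Gamma_b(\mathbf a)=1$.

For the other windows, truncate each summand to the event
$$\|U\|\le C\log n,\qquad\max_i|(v_i-v_0)^{\mathrm T}Z|\le Ch\sqrt{\log n}.$$
This event fails with probability at most $n^{-4}$ for each observation, and truncation changes the mean by at most $Ch^{-1/2}n^{-2}$. The truncated summands are bounded by $Ch^{-1}(\log n)^{S+1/2}$. Bernstein's inequality over the $O(n)$ windows bounds all deviations, with probability tending to one, by
$$C\{\sqrt{\log n/d}+(\log n)^{S+3/2}/d\}\le C\sqrt{\log n/d}.$$
The last inequality uses Condition 4. ∎

We now prove the theorem on the event of Lemma 4. The set $\mathbf a$ is admissible, so $\hat s\le s$. Put $\hat x_i=\hat a_i/h$ and $D=\min(\Delta/h,1)$.

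Fix $j$ such that $x_j$ is not a fitted node, and let $b$ be an integer nearest to $x_j$. Let $y$ run over the other $s-1$ true nodes and the $\hat s$ fitted nodes, and define
$$\Psi(x)=\prod_y\frac{x-y}{x_j-y}.$$
Its degree is at most $2S-1$. In powers of $x-b$, the absolute values of its coefficients sum to at most $\prod_y3/\min(1,|x_j-y|)$. Subtract the representations (3) for $\mathbf a$ and $\hat{\mathbf a}$, and combine them with these coefficients. Only $\delta_j\omega_{jb}$ survives, so
$$1\le C\sigma_n\Gamma_b(\hat{\mathbf a})\prod_y\frac1{\min(1,|x_j-y|)}.\tag{11}$$

**Claim.** Let $k\in\{2S-2,2S-1\}$. If $s+\hat s-1\le k$ and $\sigma_nD^{-k}$ is below a sufficiently small constant, then every $x_j$ has a fitted node at distance less than $D/2$.

Suppose this fails for $x_j$. If some fitted node lies within distance one of $x_j$, then $\Gamma_b(\hat{\mathbf a})=1$ and (11) gives $1\le C\sigma_nD^{-k}$. Otherwise only the true nodes contribute to the product, and
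$$1\le C\sigma_n\sqrt{\log n}\,D^{-(S-1)}\le C(\sigma_n\log n)^{1/2}(\sigma_nD^{-k})^{1/2}.$$
Since $\sigma_n\log n\le2$, both cases are contradictions. This proves the claim.

For (a), suppose $\hat s<s$. The claim applies with $k=2S-2$ and places a fitted node in each of $s$ disjoint intervals, which is impossible.

For (b), the claim applies with $k=2S-1$. Hence $\hat s=s$ and $|\hat x_j-x_j|<D/2$, while every other node is at least $D/2$ from $x_j$. Now (11) gives $|\hat x_j-x_j|\le C\sigma_nD^{-(2S-2)}$. Multiply by $h$.

*Known $V$.* Use $2S+2$ folds. Obtain $v_0$ from the first. From the second, select a window $b_0$ as in Step 1 with bandwidth $h$, and put $K=\chi(v_0^{\mathrm T}z/h-b_0)$. From each of the next $2S-1$ folds, compute
$$m_i=\mathbb P\{U^{(1)}(K\nabla V-\nabla K)\},\qquad v_i=m_i/(v_0^{\mathrm T}m_i).$$
Condition on success in the first two folds. By (4) and (6), $Em_i=\lambda\theta$ with $\lambda\ge c$. Also $\mathrm{Var}(v_0^{\mathrm T}m_i)\le C/d$, so the denominators are bounded below with probability tending to one.

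Put $\theta^*=\theta/(v_0^{\mathrm T}\theta)$. For a unit vector $y$,
$$y^{\mathrm T}(v_i-\theta^*)=\tilde y^{\mathrm T}m_i/(v_0^{\mathrm T}m_i),\qquad\tilde y=y-(y^{\mathrm T}\theta^*)v_0.$$
Here $\tilde y\perp\theta$, so $\tilde y^{\mathrm T}m_i$ has mean zero and $|\tilde y^{\mathrm T}v_0|\le Ch$. Lemma 1 gives $E(\tilde y^{\mathrm T}m_i)^2\le Ch/n\le Ch^2/d$. Summing over a basis and using Markov's inequality, we obtain events $G_i$ of arbitrarily high probability with
$$\|v_i-\theta^*\|\le Ch\ \text{ on }G_i,\qquad\|(v_i-\theta^*)\mathbf 1_{G_i}\|_*\le Chd^{-1/2}.$$

On the last fold, add $\mathbb P(UK_{lb}\partial_{v_0}V)$ to $\hat M_{lb}$. This removes the remainder in (10). The added summand obeys the same variance and truncation bounds, once we also truncate $|\partial_{v_0}V|$ at $C\sqrt{\log n}$. The proof of Lemma 4 then applies with $e_i=v_i-\theta^*$, with nodes $x_j/(v_0^{\mathrm T}\theta)=x_j+O(h)$, and with $d^{-1/2}$ in place of $\sigma_n$. These nodes are at least $\Delta/h$ apart, so the proof of (a) is unchanged. ∎

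### S.4 Proof of Theorem 2

We begin with a general inequality. Averaging over the sample size, as in its proof, is a device also used in the correlation bounds of Montanari (2008).

**Lemma 5.** *Let $\theta$ have a prior that does not depend on $t\in(0,1)$. Given $\theta$, let $O_1,O_2,\dots$ be independent with density $q_t=(1-t)q_0+tq_1$. Let $\ell_i=\partial_t\log q_t(O_i\mid\theta)$, and let $I_m$ be the Fisher information for $t$ in the marginal law of $\mathcal D_m=(O_1,\dots,O_m)$. Put $u_m=E[\{E(\ell_1\mid\mathcal D_m)\}^2]$. Then*
$$I_n\le4n\,u_{2n}.$$

*Proof.* For fixed $t$ the scores are bounded. The marginal score is $\sum_iA_i$, where $A_i=E(\ell_i\mid\mathcal D_m)$. Both $I_m$ and $u_m$ are nondecreasing in $m$. Define
$$A_1'=E(\ell_1\mid\mathcal D_m\setminus O_2),\qquad A_2'=E(\ell_2\mid\mathcal D_m\setminus O_1).$$
The score $\ell_2$ has mean zero given $\theta$ and the other observations. Hence $EA_1'A_2=EA_1'\ell_2=0$, and likewise $EA_1A_2'=0$. Given $\theta,O_3,\dots,O_m$, the variables $A_1'$ and $A_2'$ are independent and identically distributed, so $EA_1'A_2'\ge0$. Therefore
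$$EA_1A_2\le E(A_1-A_1')(A_2-A_2')\le E(A_1-A_1')^2=u_m-u_{m-1}.$$
For $m>n$, it follows that
$$I_n\le I_m\le mu_m+m(m-1)(u_m-u_{m-1}).$$
Divide by $m(m-1)$ and sum over $n<m\le2n$. The left side becomes $I_n/(2n)$, and the right side is at most $2u_{2n}$. ∎

Now let $\theta$ be uniform on the sphere and $O_i=(Z_i,Y_i)$. Let $q_0(y\mid x)$ and $q_1(y\mid x)$ be the densities of $Y$ given $Z$, as functions of $x=\theta^{\mathrm T}Z$, under two step functions $g_0,g_1$ with at most $S$ jumps each. In our applications these densities are constant in $x$ between thresholds. Generate the observations from their mixture $q_t$.

Say that a compactly supported $\psi$ with $|\psi|\le1$ has *type* $(k,\zeta)$ if
$$\Big|\int\psi\Psi\Big|\le\zeta\sup|\Psi^{(k-1)}|\quad\text{for all }\Psi\in C^{k-1},$$
where the superscript here denotes a derivative.

**Lemma 6.** *Assume Conditions 4 and 5. Let $\psi$ have type $(k,\zeta)$ with $1\le k\le2S-1$, and put $\bar\psi=E\{\psi(\theta^{\mathrm T}Z_1)\mid Z_1,O_2,\dots,O_{2n}\}$. Then, for $0\le t\le1$,*
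$$E\bar\psi^2\le C\zeta^2(n/d)^{2k-1}+n^{-2}.$$

*Proof.* Consider the hyperplanes $\{x:x^{\mathrm T}Z_i=a\}$, where $2\le i\le2n$ and $a$ is a threshold of $g_0$ or $g_1$. There are at most $4Sn$ of them, so they form at most
$$\sum_{i\le d}\binom{4Sn}i\le Q^d,\qquad Q=4\mathrm eSn/d,$$
open cells. Let $\mathcal C$ consist of $Z_2,\dots,Z_{2n}$ and the cell containing $\theta$. Given $\mathcal C$, the responses $Y_2,\dots,Y_{2n}$ are independent of $(\theta,Z_1)$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal C$. Jensen's inequality gives
$$E\bar\psi^2\le E\{\psi(\theta^{\mathrm T}Z_1)\psi(\theta'^{\mathrm T}Z_1)\},\tag{12}$$
where $Z_1$ is independent of $(\theta,\theta')$.

Put $\rho=\theta^{\mathrm T}\theta'$ and $\eta=(1-\rho^2)^{1/2}$. For a fixed unit vector $y$, the prior law of $1-(\theta^{\mathrm T}y)^2$ is $\mathrm{Beta}\{(d-1)/2,1/2\}$. This is stochastically larger than $\mathrm{Beta}\{(d-1)/2,1\}$, so it gives mass at most $\eta_0^{d-1}$ to $[0,\eta_0^2]$.

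Given the covariates, the joint law of $(\theta,\theta')$ on a cell is the product prior divided by the prior mass of that cell. Each cell thus contributes at most $\eta_0^{d-1}$ to $P(\eta\le\eta_0)$. With $\eta_0=1/(2Q)$, Condition 4 gives
$$P(\eta\le\eta_0)\le Q\,2^{1-d}\le n^{-2}.$$

Given $\theta,\theta'$ with $\eta>\eta_0$, the two projections in (12) have density
$$\pi(x,x')=\eta^{-1}\pi_0\{x,(x'-\rho x)/\eta\},$$
where $\pi_0$ is the density of a two-dimensional orthogonal projection of $Z$. By Condition 5 and Fourier inversion, the derivatives of $\pi_0$ up to order $4S-4$ are bounded. Hence $|\partial_x^{k-1}\partial_{x'}^{k-1}\pi|\le C\eta^{1-2k}$. Applying the type inequality in each variable bounds the conditional expectation in (12) by $C\zeta^2\eta_0^{1-2k}$. ∎

Suppose now that $\psi=g_1-g_0$ has type $(k,\zeta)$, and that
$$q_1(y\mid x)-q_0(y\mid x)=\psi(x)\nu(y),\qquad q_t(y\mid x)\ge q_*(y),\qquad\int\nu^2/q_*\le C.\tag{13}$$
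Let $\bar q_t$ be the density of $Y_1$ given $Z_1,O_2,\dots,O_{2n}$. Bayes' formula gives
$$E(\ell_1\mid\mathcal D_{2n})=\bar\psi\,\nu(Y_1)/\bar q_t(Y_1),$$
so $u_{2n}\le CE\bar\psi^2$. The total variation distance between the marginal laws of $\mathcal D_n$ at $t=0$ and $t=1$ is at most $\frac12\int_0^1I_n(t)^{1/2}dt$. Lemmas 5 and 6 yield
$$\mathrm{TV}^2\le Cd\,\zeta^2(n/d)^{2k}+C/n.\tag{14}$$
If $\mathrm{TV}\le1/3$, every test between $g_0$ and $g_1$ errs with probability at least $1/3$ for one of them and some $\theta$.

For binary $Y$ and $0\le g_0,g_1\le1/2$, condition (13) holds with $\nu(y)=y/2$ and $q_*=1/4$. It remains to choose the step functions. All of them have $\beta=0$.

*Part (a).* Let $k=2S-2$. Give $g_0$ the jumps $2^{-k}\binom ki$ at $i\Delta$ for even $i\in\{0,\dots,k\}$, and give $g_1$ those for odd $i$. They have $S$ and $S-1$ jumps, respectively, and both have total jump $1/2$. Both satisfy Condition 3.

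Up to sign, $\int\psi\Psi$ is $2^{-k}$ times the $k$th finite difference, with step $\Delta$, of a primitive of $\Psi$. So $\psi$ has type $(k,\Delta^k)$. By (14),
$$\mathrm{TV}^2\le Cd(n\Delta/d)^{4S-4}+C/n,$$
which proves (a).

*Part (b).* If $\Delta>d/n$, compare a single jump of size $1/2$ at $0$ with the same jump at $c\sqrt d/n$. The difference has type $(1,c\sqrt d/n)$, and (14) gives the result.

Suppose $\Delta\le d/n$, and let $k=2S-1$. Start with masses $m_j=1/(4S)$ at nodes $z_j=2j$, for $j=1,\dots,S$. By Hermite interpolation, the map from masses and nodes to the moments of orders $0,\dots,k$ has an invertible Jacobian. The inverse function theorem gives a smooth curve $\{m_j(\vartheta),z_j(\vartheta)\}$, for small $\vartheta\ge0$, along which the $k$th moment increases by $\vartheta$ and all lower moments stay fixed.

Differentiate the integral of $(z-z_1)\prod_{j\ge2}(z-z_j)^2$ along this curve, keeping the polynomial fixed. This gives
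$$m_1z_1'(0)\prod_{j\ge2}(z_1-z_j)^2=1,$$
so $z_1'(0)>0$. Let $g_0$ and $g_1$ have jumps $m_j$ at $\Delta z_j$, evaluated at $0$ and at $\vartheta$ respectively. For small $\vartheta$, both satisfy Condition 3, and their first thresholds differ by at least $c\vartheta\Delta$.

To find the type of $\psi$, subtract from a primitive of $\Psi$ its Taylor polynomial of degree $k-1$ at zero. This does not change its integral against $d\psi$. On $[0,3S\Delta]$, the remainder and its derivative are bounded by $C\Delta^k$ and $C\Delta^{k-1}$ times $\sup|\Psi^{(k-1)}|$. The masses move by $O(\vartheta)$ and the thresholds by $O(\vartheta\Delta)$. Thus $\psi$ has type $(k,C\vartheta\Delta^k)$.

Take $\vartheta=c\,d^{-1/2}\{d/(n\Delta)\}^k$. It is small by the hypothesis of (b), and (14) gives $\mathrm{TV}\le1/3$. The separation $c\vartheta\Delta$ has the stated order. ∎

### S.5 Proof of Theorem 3

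*Lower bound.* Take $g_0(x)=\mathbf 1(x>0)$ and $g_1(x)=\{\mathbf 1(x>0)+\mathbf 1(x>\Delta)\}/2$. Their difference has type $(1,\Delta)$. Let $\phi$ be the standard normal density. Then (13) holds with
$$\nu(y)=2\{\phi(y-1)-\phi(y-1/2)\},\qquad q_*(y)=\min\{\phi(y),\phi(y-1)\}.$$
By (14), $\mathrm{TV}^2\le C(n\Delta)^2/d+C/n$, which proves the lower bound.

*Upper bound.* Use three folds. Obtain $v$ from the first by Lemma 3. On the second, compute the statistics $\hat\lambda_b$ with bandwidth $h$.

All jumps are positive. Hence in (6) we have $\lambda_b\ge2c_2>0$ when $b$ is nearest to some $a_j/h$, and $\lambda_b=0$ when $b$ is at distance at least one from all of them. For small $\gamma$, with high probability, the set $\mathcal B=\{b:\hat\lambda_b\ge c_2\}$ therefore contains all these nearest integers and has at most $2S$ elements. Put
$$\Omega=h^{-1}\sum_{b\in\mathcal B}\chi(v^{\mathrm T}Z/h-b),\qquad\pi_j=E\{\Omega\,\mathbf 1(a_j<W\le a_{j+1})\},$$
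for $j=0,\dots,s$, with $a_0=-\infty$ and $a_{s+1}=\infty$.

Lemma 1 gives $E\Omega\le C$ and $E\Omega^2\le C/h$. Each subgroup contains an interval of length $\min(\Delta,h/4)$ adjacent to a threshold. On that interval, $E(\Omega\mid W)\ge(1/4-C\gamma)/h$. Hence
$$\pi_j\ge c\min(\Delta/h,1).\tag{15}$$

Let $\mu_0<\dots<\mu_s$ be the subgroup means, and let $\varphi$ be the characteristic function of $\epsilon$. By Condition 2, there is a constant $t_0\in(0,1/(SB)]$ with $|\varphi(lt_0)|\ge1/2$ for $0\le l\le2S$.

On the third fold, the average of $\Omega e^{\mathrm ilt_0Y}$ estimates $\varphi(lt_0)\sum_j\pi_je^{\mathrm ilt_0\mu_j}$ with error $O_p(d^{-1/2})$. The average of $e^{\mathrm ilt_0Y}$ among subjects with $v^{\mathrm T}Z<-A-1$ estimates $\varphi(lt_0)e^{\mathrm ilt_0\mu_0}$ with error $O_p(n^{-1/2}+h^2)$. Indeed, that event has probability at least $c$, and $P\{|(v-\theta)^{\mathrm T}Z|>1\}\le Ch^2$.

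Since $d\le n^{2/3}$, the ratios $\hat R_l$ of these averages satisfy, with overall probability at least $1-\alpha$,
$$\max_{l\le2S}\Big|\hat R_l-\sum_{j=0}^s\pi_jz_j^l\Big|\le Ld^{-1/2},\qquad z_j=e^{\mathrm it_0(\mu_j-\mu_0)}.$$
The nodes $z_j$ are at least a constant apart. Define $\hat s+1$ as the least number of complex nodes, with arbitrary weights, that achieve this accuracy. Then $\hat s\le s$.

If $\hat s<s$, some $z_j$ is at least a constant away from all other true and fitted nodes, of which there are at most $2S$. The polynomial argument leading to (11) then gives $\pi_j\le Cd^{-1/2}$. This contradicts (15) when $n\Delta/\sqrt d$ exceeds a sufficiently large constant. ∎

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Batenkov, D., Goldman, G. and Yomdin, Y. (2021). Super-resolution of near-colliding point sources. *Information and Inference* 10.

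Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.

Fan, A., Song, R. and Lu, W. (2017). Change-plane analysis for subgroup detection and sample size calculation. *Journal of the American Statistical Association* 112.

Hausman, J. A., Newey, W. K., Ichimura, H. and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. *Journal of Econometrics* 50.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.

Hristache, M., Juditsky, A. and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. *Annals of Statistics* 29.

Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B. and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

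Li, J., Li, Y. and Jin, B. (2018). Multi-threshold change plane model: estimation theory and applications in subgroup identification. arXiv:1808.00647.

Liu, P. and Zhang, H. (2019). A mathematical theory of computational resolution limit in one dimension. arXiv:1912.05430.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2022). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. *Electronic Journal of Statistics* 16.

Ohnishi, Y. and Li, F. (2026). Bayesian change-plane regression. arXiv:2604.23851.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. *Journal of Econometrics* 141.

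van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. *Electronic Journal of Statistics* 14.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

Yan, H. and Chen, S. X. (2024). Statistical inference for four-regime segmented regression models. arXiv:2410.04384.
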